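# The Algebra of Marks and the Probe Cost of Multicast Topology Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multicast topology inference uses marks, such as loss, delay or congestion bits, that compose along each path in a commutative monoid. We ask how this monoid governs the number $n$ of probes needed to identify almost all links of a binary tree with $N$ receivers, when links and probes are independent.

For a finite monoid, on the complete binary tree with a freely chosen mark distribution common to all links, we give an exact formula for the *capacity*, the supremum of attainable values of $(\log N)/n$. It vanishes precisely when the monoid has no nontrivial subgroup. Any number of congestion bits has capacity zero, yet each is worth a full bit once a single parity bit is added.

For a finitely generated monoid of rank $r\ge1$, with unknown link distributions that are uniformly nondegenerate and light-tailed, we find the threshold link by link on every binary tree. Up to a factor $1\pm\varepsilon$, and apart from a fraction of links that vanishes as $n\to\infty$, a link is recoverable exactly when $rn$ exceeds twice the local growth dimension of the tree.

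## 1 Introduction and Motivation

The receivers of a multicast probe share part of its history, and this lets them reconstruct the tree that carried it. Duffield, Horowitz, Lo Presti and Towsley [1] put such reconstructions in algebraic form. Each link gives the probe a mark, and each receiver observes the composition of the marks on its path. Loss, delay and Explicit Congestion Notification (ECN) correspond to different commutative monoids of marks. In [1] this structure serves to prove the consistency of several estimators at once.

We ask what a given monoid costs. How many probes does it need to get almost all links of a large tree right, and which algebraic features decide this number? Since routers set some marks themselves, this is also a design question.

For finite monoids the deciding feature is the subgroups. We take the complete binary tree and let all links use one mark distribution, chosen as favourably as possible. Theorem 1 then gives the optimal coefficient of $\log N$ for every finite commutative monoid. No finite mark set in [1] works with $O(\log N)$ probes. A bit that routers *toggle* needs $(1+o(1))\log_2N$ probes, the least possible for any one-bit mark. Adding $b$ ECN bits to it divides this number by $b+1$.

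For finitely generated monoids with fixed bounds on the link distributions, the deciding feature is the rank $r$ of the associated abelian group. Define $\dim(k)$ as the least $\Delta$ such that at most $\rho^\Delta$ receivers lie within $\rho$ hops of node $k$, for all $\rho\geq2$. Under the nondegeneracy and tail conditions of Section 4, Theorems 2 and 3 locate the threshold for the link into $k$ at
$$n=2\dim(k)/r ,$$
with the slack stated in the abstract. This holds on every binary tree, and one polynomial-time algorithm attains it without knowing the tree's shape or the link distributions.

Earlier bounds mostly concern the whole tree. Bhamidi, Rajagopal and Roch [2] recover it from $O(\log^5N)$ probes when delays are bounded and their variances are bounded below. For two-state models of evolution with small, discretized mutation rates, $O(\log N)$ samples suffice [3]. The closest work is that of Mossel [4], who recovers a forest containing most edges from $O(\log N)$ samples; see also [5]. These results neither identify the optimal constant nor go below order $\log N$. Theorem 1 does the first for designed marks, and Theorem 2 does the second for unbounded marks. Adler [6] studies the cost of short router marks in the different problem of IP traceback.

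We borrow several ideas. The use of short quartets comes from [7], and the four-point test from [8]. Extending local splits by connectivity is as in [4, 5], and minimum spanning trees are used as a scaffold in [9]. Our counts of false neighbours resemble arguments for database matching [10] and geometric matching [11].

Section 2 sets up the framework and a general obstruction to recovery. Sections 3 and 4 treat finite and unbounded marks. Section 5 works out instances, and Section 6 concludes.

## 2 Framework for Partial Topology Inference

**Tree Model.** The source $0$ has one child, and every other node has two children or none. The leaves form the set $R$ of $N$ receivers. Link $k$ is the link into node $k$, and $R(k)$ is the set of receivers at or below $k$. The $N-1$ links with $k\notin R$ are *interior*. We write $d$ for hop distance.

Let $v(k)$ be a member of $R(k)$ nearest to $k$, and put $\eta(k)=d(k,v(k))$. A node with $\eta\ge\sigma+1$ has two children with $\eta\ge\sigma$. Hence, as in [4], few nodes are far from the receivers:
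$$\#\{k\ne0:\eta(k)\ge\sigma\}\le2^{1-\sigma}N,\qquad \sigma=0,1,\dots\tag{1}$$

**Marks.** Let $(\mathcal X,\otimes)$ be a commutative monoid with identity $z$. Link $k$ draws a mark $x_k$ from a distribution $\omega_k$, independently across links and probes. Let $y_k$ be the composition of the marks from the source to $k$, with $y_0=z$. After $n$ probes, the *record* of $k$ is $Y_k=(y_k^{(1)},\dots,y_k^{(n)})$. Logarithms and the Shannon entropy $\mathrm{Ent}$ are natural. The letters $c,C$ denote positive constants that may change from line to line.

**Classifiers.** A classifier sees the records of the receivers, indexed by their names. It returns a *laminar* family of sets of names: any two are nested or disjoint. Such a family describes a rooted tree. The classifier *recovers* link $k$ if the family contains the set of names of $R(k)$.

Our positive results hold for every naming. In the negative results, names are assigned by a uniformly random bijection $\pi$, independent of the marks. The classifier may then randomize, and may know the unlabelled tree and all the $\omega_k$.

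**Twins.** Receivers with equal records are *twins*. They limit what any classifier can do.

**Lemma 1** *Let $K\ge2$ and $\sigma\geq0$ be integers.*

*(i) Condition on the records. If $k$ is interior and $R(k)$ contains some but not all of a class of at least $K$ twins, then $k$ is recovered with probability at most $1/(K-1)$.*

*(ii) Let $F$ be a set of interior links. Let $P\subseteq R$ contain $v(k)$ for every $k\in F$ with $\eta(k)\le\sigma$, and let $J$ be the number of distinct records in $P$. The expected number of recovered links in $F$ is at most*
$$\frac N{K-1}+2^{1-\sigma}N+(\sigma+1)\Big(\frac NK+K\,\mathsf EJ\Big).$$
*In particular, if $P=R$ and $\mathsf EJ=o(N)$, then only $o(N)$ links are recovered in expectation.*

**Proof of Lemma 1:** (i) Condition also on the named data and the classifier's randomness. The output is now fixed, and $\pi$ is uniform within each twin class.

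Let $Q$ be the given class. Choose $i\in Q\cap R(k)$ and $j\in R(k)\setminus\{i\}$, and condition on $\pi(j)$. By laminarity, at most one output set contains $\pi(j)$ and has size $|R(k)|$. The set $Q'=Q\setminus\{j\}$ has members both inside and outside $R(k)$. So $\pi(Q'\cap R(k))$ is uniform over at least $|Q'|\ge K-1$ possibilities, and at most one of them gives recovery.

(ii) Discard the links with $\eta(k)>\sigma$, using (1). For a remaining $k\in F$, let $Q$ be the twin class of $v(k)$. There are three cases.

- If $|Q|<K$, then $v(k)$ is one of at most $KJ$ receivers. Each of these serves at most $\sigma+1$ links.
- If $|Q|\ge K$ and $Q\subseteq R(k)$, then $k$ is at most $\sigma$ hops above the closest common ancestor of $Q$. There are at most $N/K$ such classes.
- Otherwise (i) applies.

The last assertion follows by fixing $\sigma$ and then $K$ large. ∎

## 3 Inference from Finite Mark Sets

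In this section $\mathcal X$ is finite and the tree is complete. It has $N=2^H$ receivers, each $H+1$ links from the source. The *height* of node $k$ is $\eta(k)$.

**Definition 1** *A rate $\gamma>0$ is **achievable** if there are distributions $\omega_H$ on $\mathcal X$ and classifiers with the following property. When every link has distribution $\omega_H$, then $n=\lfloor\gamma^{-1}\log N\rfloor$ probes recover $(1-o(1))N$ interior links in expectation as $H\to\infty$. The **capacity** $\mathrm{Cap}(\mathcal X)$ is the supremum of achievable rates, or $0$ if there are none.*

**The Capacity Formula.** If $e\otimes e=e$, then $e\otimes\mathcal X$ is a monoid with identity $e$. Let $G_e$ be its group of units, and let $U_e$ be uniform on $G_e$, independent of everything else. Every subgroup of $\mathcal X$ lies in some $G_e$. The monoid is *aperiodic* if all the $G_e$ are trivial.

For $\lambda\in[0,\infty)^{\mathcal X}$, let $(\zeta_t)$ start at $z$ and be composed with each $s\in\mathcal X$ at the times of independent Poisson processes of rates $\lambda_s$. Put
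$$E_{e,\lambda}(\beta)=\mathrm{Ent}(U_e\otimes\zeta_1\mid\zeta_{1-\beta}).$$

**Theorem 1** *For every finite commutative monoid,*
$$\mathrm{Cap}(\mathcal X)=\sup_{e:\,|G_e|>1}\ \sup_\lambda\ \inf_{0<\beta\le1}\frac{E_{e,\lambda}(\beta)}\beta ,\tag{2}$$
*where an empty supremum is $0$. Every smaller positive rate is achieved in polynomial time. In particular,*
$$\max_e\log|G_e|\le\mathrm{Cap}(\mathcal X)\le\log|\mathcal X|,$$
*and the capacity is zero if and only if $\mathcal X$ is aperiodic.*

A subtree of height $\beta H$ holds $N^\beta$ receivers, and each probe supplies $E_{e,\lambda}(\beta)$ nats with which to tell them apart. The group has a separate role: it lets marks keep changing along a path, so that individual links remain visible.

**An Entropy Computation.** Both halves of the proof use the following observation. Suppose each link carries a *slow* mark of type $s$ with probability $(\lambda_s+o(1))/H$, and this mark acts on $e\otimes\mathcal X$ as $s$ does. Suppose composition with any other link mark preserves the law of $U_e$. If $a$ is the ancestor at height $j$ of a receiver $i$, then uniformly in $j$,
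$$\mathrm{Ent}(U_e\otimes y_i\mid y_a)=E_{e,\lambda}(j/H)+o(1).\tag{3}$$

Indeed, given the marks above $a$, the law of $U_e\otimes y_i$ depends only on $y_a$. It equals the conditional law of $U_e\otimes\zeta'\otimes\zeta''$, where $\zeta'$ and $\zeta''$ compose the slow marks above and below $a$. The counts of slow marks on the two segments are within $o(1)$ of independent Poisson variables in total variation. Entropy on a finite set is uniformly continuous, which gives (3).

**Proof of Theorem 1:** The final assertions follow from (2), by taking $\lambda=0$ for the lower bound and $\beta=1$ for the upper bound.

*Achievability.* Fix $e$ with $|G_e|>1$, fix $\lambda$, and let
$$0<\gamma<\gamma':=\inf_\beta E_{e,\lambda}(\beta)/\beta .$$
Put $p=H^{-1/2}$. Each link carries the slow mark $e\otimes s$ with probability $\lambda_s/H$, for each $s$. With probability $p$ it carries a *shuffle*, meaning an independent copy of $U_e$. Otherwise it carries $e$. Note that $n$ is of order $H$, so $np\to\infty$.

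Let $D(i,i')$ be the number of probes on which receivers $i$ and $i'$ differ. Put $q=\mathsf P[U_e\otimes y_i\ne y_i]$. A path avoids all slow marks with probability bounded below, and then $y_i\in G_e$. So $q\ge c$.

The classifier accepts a nonempty set $A$ if, for some integer $1\le u\le H$,
$$A=\{i':D(i,i')\le(2u+1)npq\}\quad\text{for every }i\in A .$$
Two accepted sets with a common member are balls about that member, so they are nested. The output is therefore laminar, and it is computable in polynomial time.

There are $(1-2^{-u})N$ interior links of height at most $u$. It thus suffices to show, for each fixed $u$, that a given link of height $u$ is recovered with probability tending to $1$. Put $K=2u+1$ and fix a receiver $i$ below that link. We sort the other receivers $i'$ by the height $j$ of their closest common ancestor $a$ with $i$. There are fewer than $2^j$ for each $j$.

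*Bounded $j$.* Except with probability $O(1/H)=o(p)$, the $2j$ links between $i$ and $i'$ carry no slow mark and at most one shuffle. Also, the laws of $y_a$ and $y_i$ differ by $o(1)$. So each probe separates $i$ from $i'$ with probability $(2j+o(1))pq$. Hence $D(i,i')/(npq)\to2j$ in probability.

It remains to find a constant $j_0\geq u$ such that, with probability tending to $1$, no $i'$ with $j>j_0$ has $D(i,i')\le Knp$.

*Intermediate $j$.* Suppose neither path has a slow mark and some link between $i$ and $i'$ has a shuffle. Then the two receivers differ with probability at least $1/2$. Each probe therefore separates them with probability at least $c_1\min(jp,1)$, for a constant $c_1>0$.

Take $j_0\ge2K/c_1$. For $j>j_0$ and large $H$, Chernoff's bound gives
$$\mathsf P[D(i,i')\le Knp]\le\exp\big(-c_1n\min(jp,1)/8\big).$$
Multiply by $2^j$ and sum over $j_0<j\le\beta_0H$. The result tends to $0$ if $\beta_0>0$ is a small enough constant.

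*Large $j$.* Let $j>\beta_0H$. With probability $1-o(1)$ there is a shuffle between $a$ and $i$. So (3) gives
$$\mathrm{Ent}(y_i\mid y_a)\ge\gamma'j/H-o(1).$$
Let $P_j$ be the transition kernel for $j$ links, and define
$$\ell_m=\min\{M,\,-\log P_j(y_a^{(m)},y_i^{(m)})\}.$$
The truncation lowers the mean by at most $|\mathcal X|e^{-M}$. Put $\varepsilon=(\gamma'-\gamma)\beta_0/2$ and take $M$ to be a large constant. By Hoeffding's inequality and a union bound, with probability tending to $1$,
$$\textstyle\sum_m\ell_m\ge n(\gamma'j/H-\varepsilon)\quad\text{for all }j>\beta_0H.$$

Condition on marks along the path to $i$ for which this holds. The receiver $i'$ agrees with $i$ on probe $m$ with probability at most $e^{-\ell_m}$, independently over $m$. Hence
$$\mathsf P[D(i,i')\le Knp]\le\binom n{\lfloor Knp\rfloor}e^{MKnp-\sum_m\ell_m}\le e^{-n(\gamma'j/H-\varepsilon-o(1))}.$$
Since $2^j\le e^{(n+1)\gamma j/H}$, the expected number of such $i'$, over all these $j$, is at most $He^{-n(\varepsilon-o(1))}\to0$. So $\gamma$ is achievable.

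*Converse.* Let $\gamma$ be achievable with distributions $\omega_H$. Pass to a subsequence on which $H\omega_H(s)\to\lambda_s\in[0,\infty]$ for every $s$. Call $s$ *fast* if $\lambda_s=\infty$, and slow otherwise. Put $\nu=|\mathcal X|!$, so that $s^\nu$ is idempotent for every $s$.

We first show that some fast $s$ has $s^{\nu+1}\ne s^\nu$. Suppose not, and let $a$ have height $2$. A fast mark $s$ can change $y_a$ only if it occurred fewer than $\nu$ times on the $H-1$ links above $a$. For any $\theta\in[0,1]$,
$$\theta\,\mathsf P[\mathrm{Bin}(H-1,\theta)<\nu]=\sum_{l=1}^{\nu}\frac lH\,\mathsf P[\mathrm{Bin}(H,\theta)=l]\le\frac\nu H .$$
Slow marks have probability $O(1/H)$. So an independent link mark changes $y_a$ with probability $O(1/H)$.

Since $n=O(H)$, with probability at least $c$ none of the six links below $a$ changes $y_a$ on any probe. The four receivers below $a$ are then twins. By Lemma 1(i), each link of height $1$ is missed with probability at least $2c/3$. There are $N/2$ such links, which contradicts achievability.

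Choose a fast $s$ with $s^{\nu+1}\ne s^\nu$, and put $e=s^\nu$. Then $e\otimes s$ is a nonidentity element of $G_e$. Let $e'$ be the composition of the $\nu$th powers of all fast elements. It is idempotent, $e'\otimes e=e'$, and $e'\otimes s'\in G_{e'}$ for each fast $s'$. From now on $\lambda$ retains only the slow rates.

Fix $\beta\in(0,1]$, and let $a$ be the ancestor of $i$ at height $j=\lfloor\beta H\rfloor$. With probability tending to $1$, every fast element occurs at least $\nu$ times between $a$ and $i$, and then $y_i=e'\otimes y_i$. Elements of $G_{e'}$ permute $e'\otimes\mathcal X$, so composing with $U_{e'}$ cannot lower the entropy of a variable in that set. Thus (3) gives
$$\mathrm{Ent}(y_i\mid y_a)\le\mathrm{Ent}(U_{e'}\otimes y_i\mid y_a)+o(1)=E_{e',\lambda}(\beta)+o(1).$$

Suppose $E_{e',\lambda}(\beta)<E^*<\gamma\beta$. At most $e^{nE^*}=o(2^j)$ records have conditional probability at least $e^{-nE^*}$ given $Y_a$. By Chebyshev's inequality, $Y_i$ is one of them with probability $1-o(1)$; the variance of $\log P_j(y_a,y_i)$ is bounded because $\mathcal X$ is finite. Summing over the $N/2^j$ nodes $a$, the expected number of distinct records is $o(N)$. By Lemma 1(ii), this contradicts achievability.

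Hence $E_{e',\lambda}(\beta)\ge\gamma\beta$ for all $\beta$. If $G_{e'}$ is nontrivial, then $\gamma$ is at most the right side of (2). Otherwise $e'\otimes U_e$ lies in $G_{e'}=\{e'\}$. Then $e'\otimes\zeta_1$ is a function of $U_e\otimes\zeta_1$, so $E_{e,\lambda}\ge E_{e',\lambda}$, and the same conclusion follows. ∎

## 4 Inference from Unbounded Marks

The tree is now an arbitrary binary tree, and the $\omega_k$ may differ between links. Let $B(k,\rho)$ be the set of receivers within $\rho$ hops of $k$.

**Definition 2** *The **local dimension** $\dim(k)$ is the least $\Delta\ge0$ such that $|B(k,\rho)|\le\rho^\Delta$ for all integers $\rho\ge2$.*

**Mark Distributions.** We use three conditions, each with a constant $a>0$ common to all links.

**(A)** There is a known map $\chi:\mathcal X\to\mathbb R^r$, $r\geq1$, with $\chi(x\otimes x')=\chi(x)+\chi(x')$. It satisfies $\mathsf{Cov}\,\chi(x_k)\succeq aI$ and $\mathsf Ee^{a|\chi(x_k)|}\le1/a$.

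**(B)** $\mathcal X$ is generated by a finite set $S\ni z$. Each $\omega_k$ gives every element of $S$ probability at least $a$. Also $\mathsf Ee^{a\|x_k\|}\le1/a$, where $\|\cdot\|$ is word length in $S$.

**(C)** Marks are real delays, and (A) holds with $\chi(x)=x$ and $r=1$. The delay on each link into a receiver has a density whose total variation on $\mathbb R$ is at most $1/a$.

Under (B), the Grothendieck group of $\mathcal X$, obtained by formally adjoining inverses, has the form $\mathbb Z^r\times F_0$ with $F_0$ finite. We call $r$ the **rank**, and let $\chi$ be the induced map to $\mathbb Z^r$. The set $\chi(S)$ spans $\mathbb R^r$ and contains $0$. Hence (B) with $r\ge1$ implies (A), with a smaller $a$.

### 4.1 Reconstruction

Call the members of $R\cup\{0\}$ *terminals*. For terminals $i,j$, put $Z_m=\chi(y_i^{(m)})-\chi(y_j^{(m)})$ and
$$w(i,j)=\frac1n\sum_{m=1}^n|Z_m-\bar Z|^2,$$
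where $\bar Z$ is the sample mean. For delays, $w$ is a linear combination of the sample covariances used in [1]. The Window Tree algorithm (WT) is shown in Figure 1.

> 1. Put $t=\log\log n$. Let $\mathcal S$ be the graph on the terminals that joins pairs with $w\le t$.
> 2. Let $\mathcal M$ be a minimum spanning tree for $w$, and put $\mathcal G=\mathcal S\cup\mathcal M$.
> 3. Let $W_q(v)$ be the set of terminals within $q$ steps of $v$ in $\mathcal S$.
> 4. Accept a nonempty $A\subseteq R$ if, for some terminal $v$:
>    - (a) every edge of $\mathcal G$ with exactly one end in $A$ has both ends in $W_2(v)$;
>    - (b) $w(i,i')+w(j,j')<w(i,j)+w(i',j')$ for all distinct $i,i'\in W_6(v)\cap A$ and all distinct $j,j'\in W_6(v)\setminus A$.
> 5. Output the accepted sets.

*Figure 1: The Window Tree algorithm (WT).*

With so few probes, parts of the tree may look entirely wrong. The next lemma shows that errors there cannot displace a correctly accepted set.

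**Lemma 2** *For every input, the output of* WT *is laminar and can be computed in polynomial time.*

**Proof of Lemma 2:** Suppose $A$ and $A'$ are accepted at $v$ and $v'$, and are neither nested nor disjoint. They cut the terminals into four nonempty cells, one of which contains the source. Put $W=W_2(v)$ and $W'=W_2(v')$.

From any terminal, follow a path in the connected graph $\mathcal G$ until it first meets $W\cup W'$. By (a), the path stays in one cell. So all four cells meet $W\cup W'$.

Suppose $W\cap W'=\emptyset$. The set $W$ is connected in $\mathcal G$, so by (a) it lies on one side of $A'$. Likewise $W'$ lies on one side of $A$. One cell then misses $W\cup W'$, a contradiction.

Otherwise $W\cup W'\subseteq W_6(v)\cap W_6(v')$. Choose a member of $W\cup W'$ from each cell. On this quartet, (b) for $A$ and (b) for $A'$ give opposite strict inequalities, again a contradiction.

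For the running time, fix $v$. By the same quartet argument, no two bipartitions of a set that satisfy (b) have four nonempty cells. So there are only $O(N)$ of them. Property (b) passes to subsets, so those of $W_6(v)$ can be listed by inserting one terminal at a time. By (a) and connectivity, each extends to at most one accepted set. ∎

**Theorem 2** *Assume (A), and fix $\varepsilon\in(0,1)$. On every binary tree, the expected number of interior links with*
$$\dim(k)\le(1-\varepsilon)rn/2$$
*that* WT *fails to recover is at most $\delta_nN$. Here $\delta_n\to0$ depends only on $n,a,r,\varepsilon$.*

We first bound the chance that distant terminals look close.

**Lemma 3** *Assume (A). There is $C_1\geq1$ such that, for $n\ge2$, $u\ge1$ and $d(i,j)=\rho\geq1$,*
$$\mathsf P[w(i,j)\le u]\le(C_1u/\rho)^{r(n-1)/2}.$$

**Proof of Lemma 3:** Each $Z_m$ is a sum of $\rho$ independent vectors $\pm\chi(x_k)$. If $\varphi$ is the characteristic function of one of them, (A) gives
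$$|\varphi(\theta)|^2\le1-a|\theta|^2+C|\theta|^4\le e^{-a|\theta|^2/2}$$
for $|\theta|\le\theta_0$, where $\theta_0>0$ is a constant.

Esseen's inequality [12, §7.3] states that a random vector lies in any given unit cube with probability at most $C(r,\theta_0)$ times the integral, over $|\theta|\le\theta_0$, of the modulus of its characteristic function. For $Z_m$ this is at most $C\rho^{-r/2}$. Summing over cubes,
$$\sup_y\mathsf Ee^{-|Z_m-y|^2/u}\le C(u/\rho)^{r/2}.$$

If $w\le u$, then the $Z_l$ nearest to $\bar Z$ satisfies $\sum_{m\ne l}|Z_m-Z_l|^2\le2nu$. For each $l$, condition on $Z_l$ and apply Markov's inequality. The probability is at most $ne^{2n}\big(C(u/\rho)^{r/2}\big)^{n-1}$, which has the stated form. ∎

**Proof of Theorem 2:** All estimates are for $n\to\infty$, uniformly over trees. Put
$$\Delta=(1-\varepsilon)rn/2,\qquad\kappa=4/\varepsilon,\qquad L=t^\kappa=o(\log n).$$
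Call $k$ *sparse* if $\dim(k)\le\Delta$. Give link $k$ the length $\operatorname{tr}\mathsf{Cov}\,\chi(x_k)$, which lies in $[a,b]$ for a constant $b\ge1$. Let $\bar w$ be the resulting path metric.

We discard four sets of links, each of expected size $o(N)$, and then show that every remaining sparse link is recovered.

*Step 1: deceptive pairs.* Call a pair of terminals *deceptive* if
$$d(i,j)>\max\{t,w(i,j)\}^\kappa .$$
Call the ordered pair $(i,j)$ *exposed* if some sparse node is within $7d(i,j)$ hops of $i$. Such a node is within $8d(i,j)$ hops of $j$. So there are at most $4N(8\rho)^\Delta$ exposed pairs at distance $\rho$.

A pair at distance $\rho$ can be deceptive only if $\rho>L$. By Lemma 3, it is then deceptive with probability at most $(C_1\rho^{-(1-\varepsilon/4)})^{r(n-1)/2}$. For $n\geq4/\varepsilon$,
$$\Delta-(1-\varepsilon/4)\,r(n-1)/2\le-\varepsilon rn/4 .$$

For each exposed deceptive pair, discard the links on its path and the links $k$ with $d(i,k)\le7L$. The expected number discarded is at most
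$$4N\sum_{\rho>L}(8C_1)^{rn/2}\rho^{-\varepsilon rn/4}\big(\rho+2^{7L+2}\big)=o(N),$$
because $L\to\infty$ and $L=o(n)$.

For a remaining sparse $k$, no deceptive pair has link $k$ on its path or has an end within $7L$ hops of $k$. Any such pair would be exposed.

*Step 2: heavy spanning edges.* Discard each remaining sparse link that lies on the path of an edge of $\mathcal M$ with $w>t$. That edge is not deceptive, so its path has at most $w^\kappa$ links. The number discarded is therefore at most $\sum_{\mathcal M}w^\kappa\mathbf 1_{\{w>t\}}$.

A minimum spanning tree minimizes the sum of any nondecreasing function of the weights. We compare $\mathcal M$ with the spanning tree $\mathcal M^*$ that joins $v(k')$ to $v(k'')$ for each pair of siblings $k',k''$, and joins $0$ to $v(k)$ for its child $k$.

By the inequalities of Jensen and Minkowski, $\mathsf Ew(i,j)^{\kappa+1}\le Cd(i,j)^{2\kappa+2}$. Using (1), the expected number discarded is at most
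$$\frac1t\sum_{\mathcal M^*}\mathsf Ew^{\kappa+1}\le\frac Ct\sum_{k\ne0}(2\eta(k)+2)^{2\kappa+2}\le\frac{CN}t .$$

*Step 3: local errors.* Discard $k$ unless $|w-\bar w|\le a/4$ for all pairs of terminals within $7L$ hops of $k$. There are at most $2^{14L+4}$ such pairs. The fourth moment bound gives $\mathsf E|w-\bar w|\le CL^2/\sqrt n$ for each. So $k$ is discarded with probability $o(1)$.

*Step 4: deep links.* Discard $k$ if $\eta(k)>t/(4b)$. By (1), this removes $o(N)$ links.

Now let $k$ be a remaining sparse interior link. We show that $R(k)$ is accepted at $v=v(k)$.

Let $\{i,j\}$ be an edge of $\mathcal G$ with exactly one end in $R(k)$. By Step 2 it belongs to $\mathcal S$. By Step 1, $d(i,j)\le L$. Its path passes through $k$, and $\bar w(i,j)\le t+a/4$ by Step 3. So one end, say $i$, has $\bar w(i,k)\le t/2+a/8$.

Step 4 gives $\bar w(k,v)\le t/4$. Hence $w(i,v)\le3t/4+3a/8\le t$ for large $n$. Thus $i\in W_1(v)$ and $j\in W_2(v)$, which proves (a).

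By Step 1, an edge of $\mathcal S$ with an end within $7L$ hops of $k$ spans at most $L$ hops. Since $d(v,k)\le L$, all of $W_6(v)$ lies within $7L$ hops of $k$. For any quartet in (b), the inequality holds for $\bar w$ with a margin of at least $2a$. The four estimation errors total at most $a$, which proves (b). ∎

### 4.2 Misclassification Above the Threshold

**Theorem 3** *Assume either (B) with $r\ge1$, or (C), and fix $\varepsilon>0$. On every binary tree, any classifier recovers in expectation at most $\delta_nN$ interior links with*
$$\dim(k)\ge(1+\varepsilon)rn/2 .$$
*Here $\delta_n=O(n^{-1/2}\log n)$, uniformly over trees and link distributions.*

*Under (B) with $r=0$, there is $c>0$ such that $n\le c\log N$ probes recover only $o(N)$ links in expectation, on any sequence of binary trees with $N\to\infty$.*

**Continuous Delays.** Under (C) there are no exact twins, so we first coarsen the records without losing information.

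Let $g$ be the density of $y_i$ given the path mark of its parent. For $j\ge0$, let $g_j$ equal the infimum of $g$ on each dyadic interval of length $2^{-j}$, and put $g_{-1}=0$. Bounded variation gives $\int(g-g_j)\le2^{-j}/a$. So $g=\sum_j(g_j-g_{j-1})$ is a mixture of uniform densities on dyadic intervals, in which the *level* $j$ has a geometric tail.

We may therefore generate $y_i$ by choosing an interval and then a uniform point in it. Given all the intervals, the observed delays can be simulated without knowing the tree. Under (C), we accordingly redefine the record of a receiver as its list of $n$ intervals. Lemma 1 applies to these records.

**Lemma 4** *Assume (B) or (C). For each node $u$ and integer $\ell\ge1$ there is a set of at most $C^n\ell^{\,r+rn/2}$ records, determined by the path marks at $u$, with the following property. The record of any given receiver at most $\ell$ hops below $u$ belongs to this set with probability at least $1-C/n$.*

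**Proof of Lemma 4:** Let $y$ be the composition of the $p\le\ell$ link marks from $u$ to the receiver. Let $\mu\in\mathbb Z^r$ be nearest to $\mathsf E\chi(y)$. There are at most $C\ell^r$ possible values of $\mu$. We construct a nonnegative cost $c_\mu$ on the outcomes of one probe such that
$$\sum e^{-c_\mu}\le C\ell^{r/2},\qquad\mathsf Ec_\mu^2\le C.\tag{4}$$

This suffices. By Chebyshev's inequality, the total cost of $n$ probes is at most $C'n$ with probability at least $1-C/n$. At most $e^{C'n}(C\ell^{r/2})^n$ lists of outcomes are this cheap. Take the union over $\mu$.

Under (C), give an interval $I$ of level $j$ the cost $\operatorname{dist}(y_u+\mu,I)/\sqrt\ell+2j$. The intervals of level $j$ contribute at most $C2^je^{-2j}\sqrt\ell$ to the sum in (4). The moment bound follows from $\mathsf{Var}\,y\le C\ell$ and the geometric tail of the level.

Under (B) the outcome is $y$ itself, which together with $y_u$ determines what the receiver sees. The monoid need not be cancellative, so we first find an ideal on which it is.

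Let $g$ be the composition of all elements of $S$. In the Noetherian ring $\mathbb Q[\mathcal X]$, the annihilators of $g,g^2,\dots$ stabilize, say at $g^\nu$. Suppose $x$ and $x'$ have the same image in the Grothendieck group. Then $h\otimes x=h\otimes x'$ for some $h$, and $h$ divides a power of $g$. Hence $g^\nu\otimes x=g^\nu\otimes x'$. It follows that $\mathcal I=g^\nu\otimes\mathcal X$ maps injectively into the group. So $\chi$ is at most $|F_0|$-to-one on $\mathcal I$.

Define
$$c_\mu(y)=\begin{cases}|\chi(y)-\mu|/\sqrt\ell,&y\in\mathcal I,\\(1+\log|S|)\,\|y\|,&y\notin\mathcal I.\end{cases}$$
At most $|S|^j$ elements have word length $j$, so the first bound in (4) holds.

If every generator occurs at least $\nu$ times among the $p$ links, then $y\in\mathcal I$. Hence $\mathsf P[y\notin\mathcal I]\le Ce^{-cp}$. Also $\mathsf E\|y\|^4\le Cp^4$ and $\mathsf E|\chi(y)-\mu|^2\le C\ell$. The Cauchy–Schwarz inequality now gives the second bound in (4). ∎

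**Proof of Theorem 3:** Let $r\ge1$, and put $\Delta=(1+\varepsilon)rn/2$ and $\sigma=\lceil\log_2n\rceil$. We may assume $n$ is large. Every $k$ with $\dim(k)\ge\Delta$ belongs, for some $\rho\ge2$, to
$$V_\rho=\{k:|B(k,\rho)|\ge\rho^\Delta\}.$$
Since $|B(k,\rho)|\le2^{\rho+1}$, this set is empty unless $\rho\ge\Delta-1$. In that case $\rho\ge\max(\sigma,n/4)$.

In each $V_\rho$ choose a maximal set of *centres* at pairwise distances greater than $2\rho$. Their balls of radius $\rho$ are disjoint, so there are at most $N\rho^{-\Delta}$ centres. Let $P$ be the union of the balls $B(o,3\rho)$, over all $\rho$ and all centres $o$. Then $P$ contains $v(k)$ whenever $\dim(k)\ge\Delta$ and $\eta(k)\le\sigma$.

Each ball $B(o,3\rho)$ lies at most $6\rho$ hops below a single node: the ancestor $3\rho$ hops above $o$, or the source if there is none. Assign each receiver in $P$ to one ball containing it, and apply Lemma 4. The number $J$ of distinct records in $P$ satisfies
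$$\mathsf EJ\le\frac{CN}n+\sum_{\rho\ge n/4}N\rho^{-\Delta}C^n(6\rho)^{r+rn/2}=O(N/n).$$
The last step holds because the exponent of $\rho$ is $r-\varepsilon rn/2$. Lemma 1(ii) with $K=\lceil\sqrt n\rceil$ gives the claim.

If $r=0$, apply Lemma 4 at the source with $\ell=N$. For $P=R$ this gives $\mathsf EJ\le C^n+CN/n$. That is $o(N)$ when $n=\lfloor c\log N\rfloor$ and $c$ is small, so Lemma 1(ii) applies. Fewer probes cannot do better. ∎

## 5 Instances

### 5.1 Loss, Utilization and Congestion Marks

The finite mark sets of [1] describe loss, utilization, ECN with or without loss, and discretized delay with a fixed cap. All are aperiodic, so all have capacity zero. Whatever common distribution the links use, $O(\log N)$ probes leave a positive fraction of the complete tree unrecovered. The same holds for any fixed number of ECN bits.

### 5.2 Parity Marks

If $\mathcal X$ is an abelian group, Theorem 1 gives $\mathrm{Cap}(\mathcal X)=\log|\mathcal X|$. This is optimal in a strong sense. With any finite mark set there are at most $|\mathcal X|^n$ records. So, by Lemma 1(ii), $(1-\varepsilon)\log N/\log|\mathcal X|$ probes recover only $o(N)$ links, on any binary tree and for any link distributions.

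Now combine a parity bit with $b$ ECN bits, so that $\mathcal X=\mathbb Z_2\times\{0,1\}^b$. In (2) take $e=z$, and set each ECN bit independently at rate $\log2$. Write $u=2^{-\beta}\in[1/2,1)$, and let $\mathsf h$ be the binary entropy. A given bit is still unset at time $1-\beta$ with probability $1/(2u)$, so
$$E_{z,\lambda}(\beta)=\log2+b\,\frac{\mathsf h(u)}{2u}.$$
The function $u\log u-(1-u)\log(1-u)$ is concave on $[1/2,1]$ and vanishes at both ends. Hence $\mathsf h(u)\ge2u\log(1/u)$, and $E_{z,\lambda}(\beta)\ge\beta(b+1)\log2$. Therefore
$$\mathrm{Cap}(\{0,1\}^b)=0,\qquad\mathrm{Cap}(\mathbb Z_2\times\{0,1\}^b)=(b+1)\log2 .$$
The parity bit makes nearby links visible, and the ECN bits help rule out distant receivers.

### 5.3 Delays and Counters

Uncapped integer delay has rank $1$, and a vector of $r$ counters has rank $r$. Exponential delays with means in a fixed compact subset of $(0,\infty)$ satisfy (C). Adjoining an absorbing loss mark reduces the rank to $0$.

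Since $|B(k,\rho)|\le\min(N,2^{\rho+1})$, every binary tree has $\dim(k)=O(\log N/\log\log N)$. Under (A), WT therefore recovers almost all links of every binary tree from $o(\log N)$ probes, which no finite mark set can do.

The shape of the tree can reduce the cost much further. In a caterpillar, where the branch points form a path, $\dim(k)\le3$. A number of probes independent of $N$ then recovers 99% of the links in expectation.

Different regions can have different thresholds. Let a caterpillar with $N/2$ receivers end in a complete tree with $N/2$ receivers. Suppose $n\to\infty$ with $n=o(\log N/\log\log N)$. Under the hypotheses of Theorem 3 with $r\ge1$, the best recoverable fraction tends to $1/2$: almost all of the caterpillar, and almost none of the rest.

## 6 Conclusions

The monoid that describes how marks compose also governs how many probes topology inference needs. For finite marks on the complete tree with identically behaving links, a logarithmic number suffices exactly when the monoid contains a nontrivial group, and (2) gives the best coefficient. For finitely generated marks of positive rank under condition (B), the threshold at almost every link of any binary tree is twice its local dimension divided by the rank.

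These results concern almost all links rather than the whole tree, and they rely on independence. They are asymptotic, and we have not tuned WT for networks of practical size. Theorem 3 does not cover delays that mix an atom with a density and are observed with infinite precision. Capacity on other tree shapes, and capacity when links may use different distributions, remain open.
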